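# Strong Structural Controllability of Randomly Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many control nodes are saved by knowing the signs of the edges of a linear time-invariant network. Suppose that a graph with $n\ge2$ nodes needs $Z$ control nodes for strong structural controllability when the signs are unknown. For directed graphs with any pattern of self-loops, and for undirected graphs with unspecified self-loops, we show that all but a fraction $2^{1-Z/4}$ of the signings need more than $Z/(8\log_2 n)$ control nodes. If such a graph has $O(n)$ edges and $Z=\Omega(n)$, all but an exponentially small fraction of its signings need $\Omega(n)$ control nodes. Both results follow from upper bounds on the number of L-matrices with a given zero-nonzero pattern.

## I. Introduction

The weights of a network are seldom known exactly, so one looks for control nodes that work for every choice of weights compatible with the graph. This requirement is called strong structural controllability [1]. When only the zero-nonzero pattern is given, the suitable sets of control nodes are characterized by zero forcing [2]–[4].

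Often one also knows whether each interaction is cooperative or antagonistic. Controllability of all systems with a given sign pattern was studied algebraically in [5]–[7]. Goldberg and Berman [8] introduced signed zero forcing. For graphs whose edges all have one sign, they showed that it agrees with classical zero forcing on trees and improves on it for hypercubes and line graphs of cliques. Mousavi, Haeri, and Mesbahi [9] obtained from signed zero forcing sufficient conditions for the controllability of positive, negative, and zero eigenvalues. In their running example, three control nodes are needed without the signs, while two suffice for the real eigenvalues once the signs are known.

These examples concern particular signings. They leave open whether a large saving comes from *knowing* the signs or requires *special* signs. To our knowledge this question has not been considered, and no general lower bound for a typical signing has been given in terms of the unsigned number of control nodes.

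Our main contribution is that a large saving requires special signs. We treat directed graphs with arbitrary self-loop patterns and undirected graphs with unspecified self-loops. A well-chosen signing can reduce the number of control nodes from $n/2+1$ to $2$. However, outside a fraction of the signings that is exponentially small in the unsigned number $Z$, the reduction is at most a factor $O(\log n)$. It is at most a constant factor for sparse graphs with $Z=\Omega(n)$. These bounds concern controllability itself, so they limit every sufficient test. For undirected graphs with unspecified self-loops, we also show that some signing needs at least $\sqrt{Z/2}$ control nodes, regardless of $n$.

The proofs rest on counting L-matrices, the sign patterns that force full rank [10], [11]. For square patterns, the bound we need follows from the classical cycle criterion for sign-nonsingularity [11]. A network with $k$ control nodes gives $k$ more equations than unknowns. The cycle criterion then no longer applies, and recognizing rectangular L-matrices is coNP-complete [10]. We show that each additional equation costs at most a factor $n$ in the bound.

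## II. Preliminaries

Logarithms are to base 2 unless indicated. Following [9], a *graph* $G=(V,E,P)$ has nodes $V=\{1,\dots,n\}$ and a pattern $P\in\{\times,0,?\}^{n\times n}$, with $(i,j)\in E$ when $P_{ji}\ne0$. The symbol $\times$ denotes a nonzero entry. The symbol $?$ denotes an arbitrary entry and occurs only on the diagonal. If the whole diagonal is $?$, we say that $G$ has *unspecified self-loops*.

A *signing* $G_s$ replaces each $\times$ by $+$ or $-$. The real matrices with these patterns form the classes $\mathcal Q(G)$ and $\mathcal Q_s(G_s)$. For an *undirected* graph, the pattern, the signings, and the matrices are required to be symmetric. For a *directed* graph there is no such requirement. Probabilities refer to a uniformly random signing.

### A. Problem Formulation

Consider the network $\dot x=Ax+Bu$, where the columns of $B$ are the unit vectors indexed by a set $V_C$ of control nodes. By the Popov–Belevitch–Hautus test, $(A,B)$ is uncontrollable if and only if there are $\lambda\in\mathbb C$ and a nonzero $\nu\in\mathbb C^n$, vanishing on $V_C$, such that
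$$(A_{ii}-\lambda)\nu_i+\sum_{j\ne i}A_{ji}\nu_j=0,\qquad i\in V. \tag{1}$$

We call $(G,V_C)$ controllable if $(A,B)$ is controllable for all $A\in\mathcal Q(G)$, and similarly for $(G_s,V_C)$. The least sizes of such sets $V_C$ are denoted by $Z(G)$ and $z(G_s)$. Thus $1\le z(G_s)\le Z(G)$. With unspecified self-loops, $Z(G)$ is the zero forcing number [2], [4]. Our aim is to bound $z(G_s)$ from below in terms of $Z(G)$.

## III. Counting Rigid Signings

In this section we study systems of equations such as (1) without reference to a network.

### A. Systems, Forts, and Rigidity

**Definition 1.** A *system* $H$ consists of finite sets $R$ of rows, $X$ of columns, and $T$ of terms. Each term $t$ has a row $r(t)$ and a column $c(t)$, and distinct terms may share both. The *excess* is $d(H)=|R|-|X|$. A *fort* is a nonempty set $F\subseteq X$ in which no row has exactly one term. The least size of a set of columns meeting every fort is $\tau(H)$.

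Forts of graphs were introduced in [12]. We write $H[R',X']$ for the restriction to rows $R'$ and columns $X'$, and $H-r$ for $H[R\setminus\{r\},X]$. A *matching* pairs distinct rows with distinct columns in which they have terms.

**Definition 2.** Fix a signing $\sigma\in\{\pm1\}^T$. A vector $x\in\{0,\pm1\}^X$ gives the term $t$ the *value* $\sigma_tx_{c(t)}$. It *balances* a row if the values in that row are all zero or include both signs. It is a *solution* if it balances every row. A column is *live* if some solution is nonzero there. The signed system is *rigid* if it has no live column. The fraction of signings that are rigid is $p(H)$.

Positive weights $w_t$ define a real $R\times X$ matrix, in which the term $t$ contributes $w_t\sigma_t$ to the entry $(r(t),c(t))$. The sign vector of any kernel vector is a solution. Conversely, every solution is a kernel vector for suitable weights. So rigidity means full column rank for all weights, which is the L-matrix property [10], [11].

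**Example 1.** Let $H$ have two rows, two columns, and one term in each position. Then $\tau(H)=1$. A signing is rigid exactly when the product of its four signs is negative, so $p(H)=1/2$.

We use the composition of sign vectors from oriented matroid theory [13]: $x\circ y$ agrees with $x$ where $x$ is nonzero, and with $y$ elsewhere.

**Lemma 1.** Fix a signing of $H$.

(a) If $H$ is rigid, some matching covers $X$. In particular, $d(H)\ge0$.

(b) If a matching pairs $R'$ with $X'$, every sign vector on $X\setminus X'$ extends to one that balances $R'$.

(c) Let $U$ be the set of live columns, and $R_1$ the set of rows with no term in $U$. Then some solution has support $U$, and $H[R_1,X\setminus U]$ is rigid.

(d) Suppose that $H$ is rigid and $H-r$ has a nonempty set $U$ of live columns. Then $r$ has a term in $U$, and every nonzero solution of $H-r$ gives all terms of $r$ in $U$ the same nonzero value. Consequently, $H[R\setminus\{r\},X\setminus\{c\}]$ is rigid for each $c\in U$ in which $r$ has a term.

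*Proof.* (a) The matrix with unit weights has a nonzero minor of order $|X|$.

(b) Give one term of each matched pair the weight $|T|+1$, and all other terms the weight 1. The $R'\times X'$ submatrix is strictly diagonally dominant. Solve the equations $R'$ for the unknowns $X'$ and take signs.

(c) A composition of solutions is a solution, so some solution $x$ has support $U$. Let $y$ be a solution of $H[R_1,X\setminus U]$, extended by zero. Then $x\circ y$ is a solution of $H$, and hence $y=0$.

(d) A nonzero solution $x$ of $H-r$ does not balance $r$. So it gives $r$ some nonzero values, all equal. Suppose that a term of $r$ in $U$ has value zero, and let $y$ be a solution of $H-r$ with support $U$. Then one of $x\circ y$ and $x\circ(-y)$ is a nonzero solution of $H$, a contradiction. $\blacksquare$

### B. A Bound in Terms of the Excess

The next proof is an encoding argument, in the spirit of [14]. Given an ordered list of $d$ rows as advice, we predict one sign in each of at least $\tau(H)$ other rows.

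**Lemma 2.** If $H$ has $m$ rows and excess $d\ge0$, then
$$p(H)\le m^d\,2^{-\tau(H)}.$$

*Proof.* Number the rows and the columns, and fix a rigid signing.

*Step 1: Listing the rows.* We define a recursive procedure on pairs $(R',X')$ for which $H[R',X']$ is rigid, starting with $(R,X)$. If $R'$ is empty, so is $X'$, and the procedure returns the empty list. Otherwise let $r=\min R'$, and let $U_r$ be the set of live columns of $H[R',X']-r$. We refer to $(R',X')$ as the *call of $r$*.

- If $U_r=\emptyset$, declare $r$ *spare*. Return the list of $(R'\setminus\{r\},X')$, followed by $r$.
- Otherwise, let $\mu(r)$ be the least column of $U_r$ in which $r$ has a term. Split $R'\setminus\{r\}$ into the rows $R_1$ with no term in $U_r$ and the remaining rows $R_2$. Return the list of $(R_1,X'\setminus U_r)$, then $r$, then the list of $(R_2,U_r\setminus\{\mu(r)\})$.

The new pairs are rigid by Lemma 1(c) and (d). The map $\mu$ matches the nonspare rows with $X$, so exactly $d$ rows are spare. Give the column $\mu(r)$ the position of $r$ in the final list. Below, "before" and "after" refer to these positions, while $<$ refers to the numbering.

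By induction along the recursion, every call occupies an interval of the list, and its rows have no terms in columns after that interval. For nonspare $r$, the set $U_r$ consists of the columns from $\mu(r)$ to the end of the call of $r$.

The calls are nested or disjoint, and each row is the least row of its own call. Hence, for fixed $r$, the rows $s>r$ are partitioned by the maximal calls all of whose rows exceed $r$. We name these calls the *$r$-pieces*. Each lies entirely before or entirely after $r$. It follows that
$$\text{a row } s>r \text{ listed before } r \text{ has terms only in columns before } r. \tag{2}$$

Call a nonspare row $r$ *tied* if it has at least two terms in $U_r$. Let $F$ be a fort, and let $\mu(r)$ be its first column in the list. If $r$ were not tied, it would have exactly one term in $F$. So the columns matched to tied rows meet every fort, and at least $\tau(H)$ rows are tied.

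*Step 2: The spare rows determine $\mu$.* Let $\mu'$ be another matching of the nonspare rows with $X$, and let $r$ be the least row at which it differs from $\mu$. Every nonspare row $s$ before $r$ is sent by $\mu'$ to a column before $r$. For $s<r$ this holds because $\mu'(s)=\mu(s)$, and for $s>r$ it follows from (2). These rows use up all columns before $r$. Hence $\mu'(r)\in U_r$, which gives $\mu'(r)>\mu(r)$. Thus $\mu$ is the lexicographically least matching of the nonspare rows with $X$.

*Step 3: Predicting signs.* Let $\pi=(\pi_1,\dots,\pi_d)$ be the spare rows in list order. For nonspare $r$, call a sign vector $x$ *admissible* if

- $x_{\mu(r)}=1$,
- $x_{\mu(s)}=0$ for all nonspare $s<r$, and
- $x$ balances all nonspare rows $s>r$.

Such vectors exist by Lemma 1(b). The *level* of $x$ is the largest $i\le d$ such that $x$ balances those of $\pi_1,\dots,\pi_i$ that exceed $r$. Let $x^r$ be the lexicographically least admissible vector of maximum level. It depends only on $\pi$ and on the signs in the rows $s>r$.

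We claim that $x^r$ gives the same nonzero value to all terms of $r$ in $U_r$, and the value zero to its other terms.

Let $(R',X')$ be the call of $r$. Take a solution of $H[R',X']-r$ that equals 1 at $\mu(r)$. Extend it by zero to the columns before the call and to all $\mu(s)$ with $s<r$. By Lemma 1(b), extend it further so as to balance the nonspare rows $s>r$ after the call. The result vanishes before $r$. By (2), it is admissible and balances every row $s>r$ listed up to the end of the call. Since $x^r$ has at least the same level, it also balances all these rows.

The part of the list before $r$ consists of $r$-pieces and of rows $s<r$. The columns of the latter are zero in $x^r$ by admissibility. If $x^r$ vanishes before one of these pieces, it restricts to a solution of that piece, and so it vanishes there by rigidity. Proceeding from left to right, we find that $x^r$ vanishes before $r$. Its restriction to $X'$ is therefore a nonzero solution of $H[R',X']-r$, and Lemma 1(d) proves the claim.

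*Step 4: Counting.* Now fix any sequence $\pi$ of $d$ distinct rows whose complement can be matched with $X$. Regard these rows as spare, let $\mu$ be the lexicographically least such matching, and define $x^r$ as in Step 3 for an arbitrary signing. Say that $r$ is *tested* if $x^r$ gives it at least two nonzero values, and that it *passes* if these values are all equal.

Reveal a random signing in decreasing order of the rows. The vector $x^r$ is known before row $r$ is revealed, so each test is passed with conditional probability at most $1/2$. Hence the probability that at least $\tau(H)$ rows are tested and all of them pass is at most $2^{-\tau(H)}$. By Steps 1–3, every rigid signing has this property for some $\pi$. There are at most $m^d$ choices of $\pi$. $\blacksquare$

### C. A Bound for Sparse Systems

Lemma 2 says nothing once $d\ge m/\log m$. To reach an excess proportional to $m$, we decompose rigid systems into minimal blocks. These are signed analogues of minimal non-two-colorable hypergraphs [15].

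Fix a rigid signing of $H$, with $X\ne\emptyset$. Choose a minimal set $R_1$ of rows that no nowhere-zero vector balances, and let $X_1$ be the set of columns of its terms. Then $H[R_1,X_1]$ is rigid. Indeed, given a nonzero solution $x$, the rows with no term in its support form a proper subset of $R_1$. They are balanced by some nowhere-zero $y$, and then $x\circ y$ balances $R_1$.

The system $H[R\setminus R_1,X\setminus X_1]$ is also rigid, since its solutions extend by zero. Repeat the construction until no column remains, and let $R_0$ be the set of leftover rows. We obtain *blocks* $H_i=H[R_i,X_i]$, $i\ge1$, with the following properties.

- The rows of $R_i$ have terms only in $X_1\cup\dots\cup X_i$.
- Each block is rigid, but each proper subset of its rows is balanced, within the block, by a nowhere-zero vector.
- By minimality, each block is connected as a bipartite graph.

Fix one such decomposition for each rigid signing. The *core* is the disjoint union of the blocks that have more than one term. Terms between different blocks are omitted from it.

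Call a row $r$ *redundant* if $H-r$ is rigid. Call a term in row $r$ *critical* if it is one of at least two terms of $r$ in live columns of $H-r$.

**Lemma 3.** Let $1\le k\le M$ be integers, and let $H$ have at most $M$ rows and excess at most $k$.

(a) The core of a rigid signing is rigid. Its excess is at most $d(H)$, and its value of $\tau$ is at least $\tau(H)$.

(b) Each term of the core is critical in $H$ or lies in a redundant row of $H$.

(c) At most $\Gamma=(17M/k)^{2k}$ unsigned systems occur as cores of rigid signings of $H$.

*Proof.* (a) The blocks are rigid, and their excesses are nonnegative with sum at most $d(H)$. If $X_i$ is the first block met by a fort $F$ of $H$, then $F\cap X_i$ is a fort of $H_i$. A block with one term has no fort, so $F$ contains a fort of the core.

(b) Let $r$ be a nonredundant row of a block $H_i$ of the core. By minimality of $R_i$, it has at least two terms in $X_i$. Take a nonzero solution $x$ of $H-r$. The first block on which $x$ is nonzero must be $H_i$, because the others are rigid. Thus $x$ restricts to a nonzero solution of $H_i-r$. All of $X_i$ is live in $H_i-r$. By Lemma 1(d), $x$ is nonzero on every term of $r$ in $X_i$.

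(c) In each block choose a matching covering $X_i$, and let $D_i$ be the set of unmatched rows. Put $D=R_0\cup\bigcup_iD_i$, so that $|D|\le k$. Take the lexicographically least matching of $R\setminus D$ with $X$, and let $\rho(c)$ be the row matched to $c$. By the block triangular form, $\rho(X_i)=R_i\setminus D_i$.

Define a digraph $\Delta$ on $X\cup(D\setminus R_0)$. It has an arc $c\to c'$ when $\rho(c)$ has a term in $c'$, and an arc $u\to c'$ when the row $u\in D\setminus R_0$ has a term in $c'$. No arc leads to a later block. Call $Y\subseteq X_i$ *closed* if it is nonempty and no arc leads from $Y$ to $X_i\setminus Y$.

No closed $Y\ne X_i$ contains all out-neighbors of $D_i$ in $X_i$. Otherwise the proper subset $\rho(Y)\cup D_i$ of $R_i$ would be balanced by a nowhere-zero vector on $Y$, which Lemma 1(b) would extend to a solution of $H_i$. Therefore $X_i$ is a strong component of $\Delta$ if $D_i=\emptyset$. If $D_i\neq\emptyset$, every column of $X_i$ is reachable from $D_i$.

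Suppose that $D_i\ne\emptyset$. The minimal closed subsets of $X_i$ are disjoint and strongly connected. Let $S_i$ contain one column from each. We claim that $|S_i|\le|D_i|$, which is clear if $|S_i|=1$. Otherwise each minimal closed set $Y$ is proper, so suitable weights make the $\rho(Y)\times Y$ submatrix singular. The rows $\rho(Y)$ of $H_i$ are then linearly dependent. Doing this for all $Y$ at once gives rank at most $|R_i|-|S_i|$. Rigidity requires rank $|X_i|$, and the claim follows.

Put $S=\bigcup_i S_i$, with $S_i=\emptyset$ when $D_i=\emptyset$. Let $K$ be the bipartite graph joining $u\in D\setminus R_0$ to $s\in S$ when $u$ reaches $s$ in $\Delta$.

For $D_i\neq\emptyset$, the subgraph $K_i$ induced on $D_i\cup S_i$ is connected. To see this, take $v\in X_i\cup D_i$. The elements of $S_i$ reachable from $v$ form a nonempty set. They lie in one component of $K_i$, because some $u\in D_i$ reaches $v$. This component is unchanged along the arcs inside the block, and the block is connected.

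Choose a spanning tree of each $K_i$, and let $\Phi$ be the resulting forest. We show that $D$, $R_0$, $S$, and the degrees of $\Phi$ determine the blocks.

The first three determine $\Delta$ and $K$. Suppose that a second decomposition gives the same data, with forest $\Phi'$. In $K$, the set $D_i$ has neighbors only in $S_1\cup\dots\cup S_i$. Moreover, the prescribed degrees have the same sum over $D_i$ as over $S_i$. By induction on $i$, the edges of $\Phi'$ at $D_i$ are exactly its edges at $S_i$. So each component of $\Phi'$ lies in a component of $\Phi$, and by symmetry the components coincide.

This determines the pairs $(D_i,S_i)$ with $D_i\ne\emptyset$. The corresponding $X_i$ consists of the columns that are reachable from $D_i$ and reach $S_i$. The other sets $X_i$ are the remaining strong components of $\Delta$. Finally, $R_i=\rho(X_i)\cup D_i$.

There are at most $\sum_{j\le k}\binom Mj\le(3M/k)^k$ choices for each of $D$ and $S$, and at most $2^k$ for $R_0$. The degrees form a list of positive integers with sum at most $4k$, and there are $2^{4k}$ such lists. The product is $288^k(M/k)^{2k}\le\Gamma$. $\blacksquare$

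The recursion in the next proof is modeled on the usual inductive proof of Sauer's lemma [16].

**Lemma 4.** Let $H$, $k$, $M$, and $\Gamma$ be as in Lemma 3. If $\theta>0$ and the integer $j\ge0$ satisfy $(7/8)^j|T|\le\theta$, then
$$p(H)\le 96^{d(H)}(12\Gamma)^j(4/5)^{\tau(H)-\theta}.$$

*Proof.* Fix $k$, $M$, and $\theta$, and use induction on $j+|R|$. Denote the right-hand side by $\beta$. We may assume that $p(H)>0$, so that $d(H)\ge0$ and $\tau(H)\le|X|\le|T|$. If $\tau(H)\le\theta$, then $\beta\ge1$. We may therefore assume that $|T|>\theta$, and hence $j\ge1$. Every rigid signing falls under one of three cases.

*Case 1: At least $1/8$ of the terms lie in redundant rows.* Every fort of $H$ is a fort of $H-r$, so induction gives $p(H-r)\le\beta/96$ for each $r$. By Markov's inequality, this case has probability at most $8\beta/96=\beta/12$.

*Case 2: At least $3/4$ of the terms are critical.* Fix a term $t$ with row $r$ and column $c$, and put $H'=H[R\setminus\{r\},X\setminus\{c\}]$. Forts of $H$ that avoid $c$ are forts of $H'$. So $\tau(H')\ge\tau(H)-1$, and induction gives $p(H')\le5\beta/4$.

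Condition on the signs outside row $r$, which determine whether $t$ is critical. If it is, Lemma 1(d) shows that $H$ can be rigid only if $H'$ is rigid and two specified signs in row $r$ have a prescribed product. Hence
$$\Pr[H\text{ is rigid and }t\text{ is critical}]\le p(H')/2\le5\beta/8.$$
By Markov's inequality, this case has probability at most $\frac43\cdot\frac58\beta=5\beta/6$.

*Case 3: Neither of the above holds.* By Lemma 3(b), the core has at most $7|T|/8$ terms. By Lemma 3(a) and induction with $j-1$, each such core is rigid with probability at most $\beta/(12\Gamma)$. By Lemma 3(c), this case has probability at most $\beta/12$.

The three bounds add up to $\beta$. $\blacksquare$

## IV. Strong Structural Controllability

Throughout this section, $G$ is either a directed graph with any pattern of self-loops or an undirected graph with unspecified self-loops.

Given $V_C$, we define systems $H^{0}$ and $H^{1}$, which describe (1) for $\lambda=0$ and $\lambda\neq0$. Both have rows $V$ and columns $V\setminus V_C$, so their excess is $|V_C|$. Row $i$ has one term in column $j\ne i$ when $(i,j)\in E$. For $i\notin V_C$, the number of terms of row $i$ in column $i$ is as follows.

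| | $P_{ii}=0$ | $P_{ii}=\times$ | $P_{ii}=\,?$ |
|---|---|---|---|
| $H^0$ | 0 | 1 | 2 |
| $H^1$ | 1 | 2 | 2 |

**Lemma 5.** (a) We have $Z(G)\le|V_C|+\tau(H^0)+\tau(H^1)$. With unspecified self-loops, $Z(G)\le|V_C|+\tau(H^0)$.

(b) For $\lambda\in\{0,1\}$, the probability that $(G_s,V_C)$ is controllable is at most $p(H^\lambda)$.

*Proof.* (a) Let $\nu\ne0$ satisfy (1) and vanish on $V_C$. Its support is a fort of $H^0$ if $\lambda=0$, and of $H^1$ otherwise. Indeed, a row with exactly one term in the support would give an equation with exactly one nonzero summand. So it suffices to add to $V_C$ a set meeting all forts of both systems. With unspecified self-loops, the two systems coincide.

(b) First let $G$ be directed. Give each off-diagonal term the sign of its edge. If $P_{ii}\ne\,?$, the diagonal terms of row $i$ stand for the nonzero ones among $A_{ii}$ and $-\lambda$, and receive those signs. If $P_{ii}=\,?$, give them independent random signs.

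Each row now has at most one nonrandom sign. Multiplying each row by an independent random sign makes the signing uniform without affecting rigidity. So our signing is rigid with probability $p(H^\lambda)$.

If it is not rigid, choose a nonzero solution $x$ and weights for which $x$ is a kernel vector. Scale the rows so that each term standing for $-\lambda$ has weight 1. The signed weights define entries of a matrix $A\in\mathcal Q_s(G_s)$, where for $P_{ii}=\,?$ we let $A_{ii}-\lambda$ be the sum of the two signed diagonal weights. The remaining entries are chosen arbitrarily within the pattern. Then $x$, extended by zero, satisfies (1), so $(G_s,V_C)$ is uncontrollable.

Now let $G$ be undirected. For $C\subseteq V$, let $J(C)$ be the signed system with rows $C$, columns $V\setminus C$, and one term for each edge from $C$ to $V\setminus C$. Put
$$C_0=V_C,\qquad C_{i+1}=V\setminus\{\text{live columns of }J(C_i)\}. \tag{3}$$
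These sets increase to a limit $C_\infty$.

If $C_\infty\ne V$, Lemma 1(c) gives a nowhere-zero solution $x$ of $J(C_\infty)$. Each undirected edge occurs at most once in this system. Hence symmetric weights can be chosen so that (1) holds for $x$, with $\lambda=0$, at all nodes of $C_\infty$. The other equations are met by choosing the entries $A_{ii}$. So controllability implies $C_\infty=V$.

Procedure (3) reads the sign of $(u,v)$ only when $u\in C_i$ and $v\notin C_i$. It therefore never reads both $(u,v)$ and $(v,u)$. Thus $\Pr[C_\infty=V]$ is unchanged if the two directions are signed independently. In that model, $C_\infty=V$ implies that $H^0=H^1$ is rigid, whatever the diagonal signs, since a solution that vanishes on $C_i$ also vanishes on $C_{i+1}$. Hence $\Pr[C_\infty=V]\le p(H^\lambda)$. $\blacksquare$

We can now prove the first main result.

**Theorem 1.** Let $G$ be a directed graph, or an undirected graph with unspecified self-loops, on $n\ge2$ nodes, and let $Z=Z(G)$. For every integer $1\le k\le n$,
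$$\Pr[z(G_s)\le k]\le 2n^{2k}\,2^{-Z/2}.$$
With unspecified self-loops, $2^{-Z/2}$ can be replaced by $2^{-Z}$. In particular, with probability at least $1-2^{1-Z/4}$,
$$z(G_s)>\frac{Z}{8\log n}.$$

*Proof.* Adding control nodes preserves controllability, so it suffices to consider sets $V_C$ of size exactly $k$. By Lemma 5(a), one of $H^0$ and $H^1$ has $\tau\ge(Z-k)/2$. With unspecified self-loops, it has $\tau\ge Z-k$. By Lemmas 2 and 5(b), $(G_s,V_C)$ is controllable with probability at most $n^k2^{-\tau}$. Summing over $V_C$ and using $\binom nk2^k\le2n^k$ gives both bounds. For the last statement take $k=\lfloor Z/(8\log n)\rfloor$; the case $k=0$ is trivial. $\blacksquare$

The next example shows that exceptional signings exist and that the rate $2^{-Z}$ cannot be improved.

**Example 2.** Let $G$ be directed, with unspecified self-loops and layers $V_0,\dots,V_q$ of two nodes each. Include all four edges from $V_{i-1}$ to $V_i$. Call $V_i$, $i\ge1$, *positive* if the product of these four signs is positive.

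Both nodes of $V_0$ must be control nodes. Each positive layer must contain one as well, since weights $\pm1$ and zero self-loops make its two rows of $A$ dependent. These nodes suffice. Indeed, if $\nu$ vanishes on $V_{i-1}$, the equations (1) at $V_{i-1}$ force it to vanish on $V_i$, either by Example 1 or by means of the control node in $V_i$.

Thus $Z(G)=q+2=n/2+1$, while $z(G_s)-2$ is binomial with parameters $q$ and $1/2$. The best signings need two control nodes, and a typical signing needs about $Z/2$. For fixed $k\ge2$,
$$\Pr[z(G_s)\le k]=\Theta(n^{k-2}\,2^{-Z}).$$
So the exponent of $n$ in Theorem 1 must also grow linearly with $k$ in the bound for unspecified self-loops.

The second main result removes the factor $\log n$ for sparse networks that need many control nodes.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $G$ be a directed graph, or an undirected graph with unspecified self-loops. Put $Z=Z(G)$ and $N=2n+|E|$, where edges are counted as ordered pairs. Then, with probability at least $1-2^{-Z/30}$,
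$$z(G_s)>\frac{cZ}{\log^2(N/Z)}.$$
In particular, if $|E|=O(n)$ and $Z=\Omega(n)$, all but an exponentially small fraction of the signings need $\Omega(n)$ control nodes.

*Proof.* Put $L=\log(N/Z)\ge1$ and $k=\lfloor cZ/L^2\rfloor$, with $c\le1/2$. We may assume that $k\ge1$. For each $V_C$ of size $k$, one of $H^0$ and $H^1$ has $\tau\ge Z/4$, and both have at most $N$ terms. Apply Lemma 4 with
$$M=n,\qquad\theta=Z/8,\qquad j=\lceil\log_{8/7}(8N/Z)\rceil=O(L).$$
Together with Lemma 5(b), this gives
$$\Pr[z(G_s)\le k]\le\binom nk\,96^k(12\Gamma)^j\,(4/5)^{Z/8}.$$

The last factor is at most $2^{-Z/25}$. The logarithm of the product of the others is at most $aLk\log(17n/k)$, for an absolute constant $a$. The function $u\log(17n/u)$ increases on $(0,n]$, and $n/Z\le2^L$. Hence
$$aLk\log\frac{17n}{k}\le\frac{acZ}{L}\log\frac{17nL^2}{cZ}\le ac\Bigl(8+\log\frac1c\Bigr)Z.$$
For small $c$ this is at most $Z/150$, and $1/25-1/150=1/30$. $\blacksquare$

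The proof of Lemma 5(b) uses only the eigenvalues 0 and 1. By [9, Theorem 2], these are controllable whenever $V_C$ is both a signed and a positive signed zero forcing set. Theorems 1 and 2 therefore also hold with $z(G_s)$ replaced by the least size of such a set, without any assumption that the spectrum is real.

One might expect that at least the worst signing always needs $Z(G)$ control nodes. This is false.

**Example 3.** Let $G$ be directed, with unspecified self-loops and one node for each of the seven lines and seven points of the Fano plane. Draw an edge from each line to the four points off it. All line nodes must be control nodes.

A nonempty set of points is a fort when no line complement meets it exactly once. Three noncollinear points contain no fort. Any four points contain exactly one fort, which is a line or a line complement. Hence $Z(G)=7+4=11$.

Suppose that some signing needs 11 control nodes. Then every set of four points supports a nonzero solution $\nu$ of (1) for some $A\in\mathcal Q_s(G_s)$. The real or imaginary part of $\nu$ is nonzero and satisfies the equations at the line nodes, so its support is the fort contained in these four points. Thus every circuit of the Fano matroid has a signing that balances all seven signed line complements, which are the cocircuits. Such a pair of signings is an orientation of the matroid, but the Fano matroid is not orientable [13]. Therefore $z(G_s)\le10$ for every signing.

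For undirected graphs, the saving for the worst signing can be bounded independently of $n$. We use the theorem of Cameron, Janssen, Mathew, and Zhang [17] that the zero forcing number of a simple graph is at most $(\mathrm{pw}(G)+1)\,\mathrm{ft}(G)$. Here $\mathrm{pw}(G)$ is the pathwidth, and $\mathrm{ft}(G)$ is the largest number of disjoint forts. A fort of a simple graph is a nonempty set of nodes in which no outside node has exactly one neighbor.

**Proposition 1.** Let $G$ be undirected with unspecified self-loops, and let $z_{\min}$ and $z_{\max}$ be the extreme values of $z(G_s)$ over its signings. Then $Z(G)\le2z_{\min}z_{\max}$. In particular, $z_{\max}\ge\sqrt{Z(G)/2}$.

*Proof.* Run (3) for a controllable pair $(G_s,V_C)$ with $|V_C|=z_{\min}$, so that $C_\infty=V$. Let $Y_i=C_{i+1}\setminus C_i$, and let $W_i$ be the set of nodes of $C_i$ with a neighbor outside $C_i$. By Lemma 1(c) and (a), at least $|Y_i|$ nodes of $W_i$ have no neighbor outside $C_{i+1}$. Since $W_{i+1}\subseteq W_i\cup Y_i$, induction gives $|Y_i|\le|W_i|\le z_{\min}$. The sets $C_0,\ W_0\cup Y_0,\ W_1\cup Y_1,\dots$ form a path decomposition. Hence $\mathrm{pw}(G)+1\le2z_{\min}$.

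Next, let $F_1,\dots,F_f$ be disjoint forts, and let $F_0$ be the set of remaining nodes. The edges of a bipartite graph can be signed so that every node of degree at least two sees both signs [18, Lemma 6.1.1]. Apply this to the edges between each pair of distinct sets $F_a$ and $F_b$, and sign the other edges arbitrarily. For $a\ge1$, the all-ones vector is then a solution of $J(V\setminus F_a)$. As in the proof of Lemma 5, every suitable set of control nodes must meet $F_a$. So $z_{\max}\ge\mathrm{ft}(G)$, and the result follows from [17]. $\blacksquare$

## V. Conclusion

We have compared the numbers of control nodes needed with and without knowledge of the edge signs. For directed graphs, and for undirected graphs with unspecified self-loops, only a fraction of the signings exponentially small in $Z(G)$ can save more than a factor $O(\log n)$. For sparse graphs in these classes with $Z(G)=\Omega(n)$, a constant replaces the logarithm.

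We have not determined whether an absolute constant suffices in general. Example 2 shows that it could not be smaller than 2. Undirected networks with prescribed self-loops, where the symmetry of the weights imposes further constraints, also remain open.
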